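\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\focus}{\textsc{Focus}\xspace}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\pto}{\xrightarrow{\mathbb{P}}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SF}{\Sigma_F}
\newcommand{\SL}{\Sigma_\Lambda}
\newcommand{\tgt}{\theta_{i,T:T+h}}
\newcommand{\est}{\hat\theta_{i,T:T+h}}
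\newcommand{\pfend}{\hfill$\square$}

\title{A Short Proof of the Error Bound and Asymptotic Normality\\ of Counterfactual Forecasts for Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \focus estimator of Deb, Dwivedi and Basu forecasts counterfactual outcomes by fitting a vector autoregression to the principal components of a partially observed panel. Its error bound and asymptotic normality were derived from the inferential theory of large factor models. We prove both directly, using three short lemmas, Weyl's inequality and the martingale central limit theorem. The forecast depends on the principal components only through their span, and in a suitable basis of that span it reduces to two ordinary regressions. The proof needs only fourth moments and does not need distinct eigenvalues or limiting observation frequencies. It also shows that the original statements omit two conditions on the observation pattern and that their variance formula needs a correction. We give a counterexample for each point, and recover the original variance in the one-factor examples with random missingness and staggered adoption.
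\end{abstract}

\section{Introduction}

A panel records the outcome of a unit under a given treatment only at the times when the unit received that treatment. Low-rank models allow the other entries to be imputed. A decision about the next intervention needs more, namely the outcome at a time that lies beyond the panel. \citet{ddb}, henceforth DDB, proposed the estimator \focus for this task and applied it to a mobile health study.

In their model, the potential outcome of unit $j$ at time $t$ is $\Lambda_j^\top F_t$ plus noise, and the factors $F_t$ follow an autoregression with coefficient matrix $A$. Given $N$ units and $T$ periods, the aim is to estimate $\Lambda_i^\top A^hF_T$ for a unit $i$ and a horizon $h$. The main results of DDB say that \focus does so at the rate $\min\{\sqrt N,\sqrt T\}$ (their Thm.~4.1), with an asymptotically normal error (their Thm.~4.2). This paper gives a short, self-contained proof of both, with the repairs that their statements require.

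\subsection{Related works}

The only earlier argument for these results that we know is that of DDB. It passes through four intermediate assumptions and twelve lemmas. The expansions and joint limit laws of the estimated factors and loadings are taken from \citet{bai03} and \citet{xp}. The latter paper introduced the factor estimator used by \focus, and found that missing entries add a variance term driven by second moments of the latent variables. Regressions on estimated factors in complete panels were studied by \citet{bn06} and \citet{doz}. \citet{shen} analyzes a different causal forecaster under low-rank temporal dynamics.

The closest work in method is \citet{bn20}, who shorten the theory for complete panels by using matrix norm bounds and the freedom to choose the rotation between estimated and true factors. We use both ideas. Their argument identifies the limit of the rotation, which requires distinct eigenvalues, and takes the underlying central limit theorems as assumptions. It does not cover missing entries. See also \citet{juy} on the choice of rotation.

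Our other tools are classical. The identity in Lem.~\ref{lem:basis} is a form of the eigenvector equation used by \citet{bai03}, and the projection bound in its proof is of the type due to \citet{dk}. That isotropic noise leaves eigenvectors unchanged is familiar from spiked covariance models \citep{johnstone}. We check the Lindeberg condition as \citet{hs} do for weighted sums.

\subsection{Our contributions}

Three steps make the proof short.
\begin{enumerate}
\item We center the sample covariance matrix given the factors. Noise and missingness then form a single error matrix, controlled by one variance bound.
\item We compute the forecast in an explicit basis of the estimated factor space. No rotation matrix or individual eigenvector has to be tracked, and the error bound follows from the Cauchy--Schwarz inequality.
\item We write the leading term of the forecast error as one scalar martingale. This replaces the separate limit theorems for factors, loadings and coefficients, and the argument for their asymptotic independence.
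\end{enumerate}
The resulting error bound is uniform in the horizon. Rem.~\ref{rem:assumptions}--\ref{rem:variance} compare our statements with those of DDB, and Prop.~\ref{prop:counter} shows that the printed statements cannot be kept unchanged.

\medskip\noindent\textbf{Organization.} Sec.~\ref{sec:setup} and \ref{sec:method} recall the model and the estimator. Sec.~\ref{sec:results} states the results. The two theorems are proved in App.~\ref{app:bound} and \ref{app:clt}. App.~\ref{app:examples} and \ref{app:counter} treat the examples and are not needed for the theorems.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $\delta=\min\{\sqrt N,\sqrt T\}$. The Euclidean and Frobenius norms are $\|\cdot\|$, the operator norm is $\|\cdot\|_\op$, the spectral radius is $\rho(\cdot)$, and $\II[\cdot]$ is an indicator. Limits are taken along any sequence with $N,T\to\infty$. The unit $i$, the rank and the laws of the latent variables are fixed. The law of the observation pattern may vary with $(N,T)$.

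\section{Problem set-up}\label{sec:setup}

\subsection{Dynamic factor model}

Fix one treatment arm. Its potential outcomes are
\begin{equation}\label{eq:model}
Y_{jt}=\Lambda_j^\top F_t+\eps_{jt},\qquad j\in[N],\ t\in[T],
\end{equation}
with $\Lambda_j,F_t\in\RR^r$. We observe a binary matrix $W$, and we observe $Y_{jt}$ when $W_{jt}=1$. Let $F$ be the $T\times r$ matrix with rows $F_t^\top$.

\begin{assumption}[Factor dynamics]\label{as:var}
The process $F_t=AF_{t-1}+\eta_t$ is stationary, with $\rho(A)<1$. The $\eta_t$ are i.i.d.\ and centered, with positive definite covariance $\Sigma_\eta$ and finite fourth moments.
\end{assumption}

In particular, $\SF=\EE[F_tF_t^\top]\succeq\Sigma_\eta$ is invertible.

\subsection{Forecast estimand}

The target is the mean of $Y_{i,T+h}$ given the loadings and the factors up to time $T$:
\[
\tgt=\Lambda_i^\top A^hF_T .
\]

\section{Forecast method}\label{sec:method}

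The estimator of DDB has two steps.
\begin{enumerate}
\item \textbf{Factors and loadings.} Let $\cQ_{st}=\{j:W_{js}=W_{jt}=1\}$ and $\hat\Sigma_{st}=|\cQ_{st}|^{-1}\sum_{j\in\cQ_{st}}Y_{js}Y_{jt}$. The columns of $\hat F/\sqrt T$ are orthonormal eigenvectors for the $r$ largest eigenvalues of $\hat\Sigma$. With $\hat F_t^\top$ the rows of $\hat F$, set
\[
\hat\Lambda_i=\Big(\sum_{t\le T}W_{it}\hat F_t\hat F_t^\top\Big)^{-1}\sum_{t\le T}W_{it}\hat F_tY_{it}.
\]
\item \textbf{Forecast.} Set
\[
\hat A=\Big(\sum_{t<T}\hat F_{t+1}\hat F_t^\top\Big)\Big(\sum_{t<T}\hat F_t\hat F_t^\top\Big)^{-1},\qquad \est=\hat\Lambda_i^\top\hat A^h\hat F_T .
\]
\end{enumerate}
For invertible $H$, replacing every $\hat F_t$ by $H\hat F_t$ turns $\hat\Lambda_i^\top$ into $\hat\Lambda_i^\top H^{-1}$ and $\hat A$ into $H\hat AH^{-1}$. Hence \emph{every basis of the column space of $\hat F$ gives the same forecast}.

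\section{Main results}\label{sec:results}

\subsection{Forecast error bound}

\begin{assumption}[Loadings and noise]\label{as:mom}
The $\Lambda_j$ are i.i.d.\ and $\SL=\EE[\Lambda_j\Lambda_j^\top]$ is positive definite. The $\eps_{jt}$ are i.i.d.\ and centered, with variance $\sigma_\eps^2>0$. Both have finite fourth moments.
\end{assumption}

\begin{assumption}[Independence]\label{as:ind}
The arrays $\eta$, $\Lambda$, $\eps$ and $W$ are mutually independent.
\end{assumption}

\begin{assumption}[Overlap]\label{as:obs}
Let $T_i=\sum_{t\le T}W_{it}$ and $q=\min\{\min_{s,t}|\cQ_{st}|/N,\ T_i/T\}$. Then $1/q=\OP(1)$.
\end{assumption}

\begin{remark}[Comparison of assumptions]\label{rem:assumptions}
We drop four requirements of DDB: eighth moments of the noise, centered loadings, distinct eigenvalues of $\SF\SL$, and convergence of the observation frequencies. We make two conditions explicit, and without either one the error bound is false (Prop.~\ref{prop:counter}).

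The first is $T/T_i=\OP(1)$. By Lem.~\ref{lem:lln} it follows from their Assum.~6, which they impose only for asymptotic normality. The second is the independence of $W$ and $\Lambda$, which they state only in their examples. Their Lem.~D.3 needs a condition of this kind to conclude that averages of $\Lambda_j\Lambda_j^\top$ over $\cQ_{st}$ are close to $\SL$. For the error bound, that weaker property is enough for us too (Rem.~\ref{rem:dependent}).
\end{remark}

\begin{theorem}[Error bound]\label{thm:bound}
Under Assum.~\ref{as:var}--\ref{as:obs}, for every $\varrho\in(\rho(A),1)$,
\[
\sup_{h\ge1}\ \frac{|\est-\tgt|}{h\varrho^{h-1}}=\OP(\delta^{-1}).
\]
\end{theorem}

The proof is in App.~\ref{app:bound}. Since $h\varrho^{h-1}$ is bounded, the error is $\OP(\delta^{-1})$ uniformly in $h$. This implies the bound $\OP(\delta^{-1})+\OP(h\|A\|_\op^{h-1}(N^{-1}+T^{-1/2}))$ in Thm.~4.1 of DDB.

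\subsection{Asymptotic distribution of the forecast}

The observation pattern enters the variance through the weights
\[
\pi_{jst}=\frac{NW_{js}W_{jt}}{|\cQ_{st}|},\quad a_{jt}=\frac1T\sum_{s\le T}\pi_{jst},\quad a_j=a_{jT},\quad b_j=\frac1T\sum_{t\le T}a_{jt},\quad c_j=\frac1{T_i}\sum_{t\le T}W_{it}a_{jt}.
\]
Each lies in $[0,1/q]$ and has average one over $j$. The last three give the weight of unit $j$ in $\hat F_T$, $\hat A$ and $\hat\Lambda_i$, respectively. Put $\omega_1=N^{-1}\sum_ja_j^2\ge1$.

Let $Z_j=\SL^{-1}\Lambda_j\Lambda_j^\top-I_r$. Let $Z$ be a copy of $Z_1$ independent of everything else, and let $\EE_Z$ integrate over $Z$ alone. Define
\begin{gather*}
U=\Lambda_i^\top A^hZF_T,\qquad V=\Lambda_i^\top ZA^hF_T,\qquad B=\sum_{k=0}^{h-1}(A^k)^\top\Lambda_i\,(A^{h-1-k}F_T)^\top,\\
\kappa_1=\sigma_\eps^2\|\SL^{-1/2}(A^h)^\top\Lambda_i\|^2,\qquad \kappa_2=\sigma_\eps^2\|\SF^{-1/2}A^hF_T\|^2,\qquad \kappa_3=\|\Sigma_\eta^{1/2}B\SF^{-1/2}\|^2,\\
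\mu=\frac1N\sum_{j\le N}\EE_Z\Big[\big((a_j-b_j)U+(b_j-c_j)V\big)^2\Big].
\end{gather*}
The variance is $\sigma_{i,T,h}^2=\xi_{i,T,h}^2+\tau_{i,T,h}^2$, where
\begin{equation}\label{eq:variance}
\xi_{i,T,h}^2=\delta^2\Big(\frac{\omega_1\kappa_1+\mu}{N}+\frac{\kappa_2}{T_i}\Big),\qquad \tau_{i,T,h}^2=\delta^2\,\frac{\kappa_3}{T}.
\end{equation}

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assum.~\ref{as:var}--\ref{as:obs} hold and fix $h\ge1$. If the variance is nondegenerate in the sense that $\delta\sigma_{i,T,h}\pto\infty$, then
\[
\frac{\delta}{\sigma_{i,T,h}}\big(\est-\tgt\big)\dto\mathcal N(0,1).
\]
\end{theorem}

The proof is in App.~\ref{app:clt}.

\begin{remark}[Nondegeneracy]\label{rem:nondeg}
Some condition is needed, since $A=0$ and $h=2$ give $\sigma_{i,T,h}=0$. Lem.~B.1 and B.2 of DDB, on which their proof rests, require $\sqrt T/N\to0$ and $\sqrt N/T\to0$. In that regime our condition holds whenever the ratio in the theorem is almost surely defined. Indeed, the law of $\kappa=\kappa_1+\kappa_2+\kappa_3$ does not depend on $(N,T)$, the event $\kappa=0$ forces $\sigma_{i,T,h}=0$, and $\delta^2\sigma_{i,T,h}^2\ge\kappa\delta^4/\max\{N,T\}$.

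Moreover, $\sigma_{i,T,h}^2\ge\min\{\kappa_1,\kappa_2\}$. So if $\Lambda_i^\top A^h\ne0$ and $A^hF_T\ne0$ almost surely, the condition holds with no relation between $N$ and $T$.
\end{remark}

\begin{remark}[Comparison of variances]\label{rem:variance}
The constants $\omega_1,\omega_2,\omega_3$ of DDB are the limits of the averages of $a_j^2$, $a_jb_j$ and $b_j^2$, and their $\Sigma_{F,i}$ is the limit of $(T_i/T)\SF$. We read their range $\omega_k\in(0,1)$ as a misprint, since $\omega_1\ge1$. Up to these limits and a transposition in its cross term, their Eq.~(25) is $\xi_{i,T,h}^2$ with $\mu$ replaced by
\[
\mu^\circ=\frac1N\sum_{j\le N}\EE_Z\Big[\big((a_j-1)U-(b_j-1)V\big)^2\Big].
\]
The two agree when $b_j=c_j=1$, and also when $r=1$ and $b_j=c_j$. They differ in general for two reasons. The loading regression uses only the times at which unit $i$ is observed, and missing entries affect $\hat A$ to first order; see \eqref{eq:Lexp} and \eqref{eq:Aexp}. Their Eq.~(26) is $\tau_{i,T,h}^2$ with $\Lambda_i$ and $F_T$ interchanged, which makes no difference when $r=1$.
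\end{remark}

\subsection{Examples}

The correction to $\xi_{i,T,h}^2$ vanishes in the two designs worked out by DDB.

\begin{corollary}[Random missingness and staggered adoption]\label{cor:examples}
Let Assum.~\ref{as:var}--\ref{as:obs} hold. Suppose either that the $W_{jt}$ are i.i.d.\ Bernoulli$(p)$ with fixed $p\in(0,1]$, or that $W_{jt}=\II[t\ge t_j]$ for i.i.d.\ finite adoption times $t_j$ with a fixed law. In the second case put $p=1$. Then $\mu-\mu^\circ\pto0$ and
\[
\xi_{i,T,h}^2=\frac{\delta^2}{N}\Big[\frac{\kappa_1}{p}+\Big(\frac1p-1\Big)\EE_Z[U^2]\Big]+\frac{\delta^2}{T}\,\frac{\kappa_2}{p}+\oP(1).
\]
\end{corollary}

The proof is in App.~\ref{app:examples}. The next result, proved in App.~\ref{app:counter}, concerns other designs.

\begin{proposition}[The repairs are needed]\label{prop:counter}
For each of the following there is a one-factor model that satisfies Assum.~1--5 of DDB.
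\begin{enumerate}
\item[(a)] $W$ is deterministic, $T_i=0$, and no estimator of $\tgt$ is consistent.
\item[(b)] $W$ depends on $\Lambda$, $T_i\ge T/2$, and $\est$ is inconsistent.
\item[(c)] Our assumptions hold and the limits in Assum.~6 of DDB exist, but the error normalized by their variance does not converge to $\mathcal N(0,1)$.
\end{enumerate}
\end{proposition}

\section{Discussion}

The only spectral fact behind both theorems is that the true factors lie close to the leading eigenspace of $\hat\Sigma$. The rest is least squares and moment bounds. The weights $a_j,b_j,c_j$ can be computed from $W$, so the variance requires no model for the observation pattern.

Like the two theorems of DDB, ours assume i.i.d.\ noise, and our exact centering uses this. Serially correlated or heteroskedastic noise would leave a bias in $\hat\Sigma$ that needs a separate bound. We have not treated that case, unit roots, or the estimation of the variance.

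\appendix
\bigskip
\begin{center}\Large\textbf{Appendix}\end{center}

\paragraph{Additional notation.} Moment bounds are conditional on $W$, on the event $q\ge q_0$ for an arbitrary constant $q_0>0$. The constant $C$ may depend on $q_0$ and the model, but not on $N$, $T$ or $W$. By Assum.~\ref{as:obs}, the resulting $\OP$ bounds hold unconditionally. We write $\EE_F$ for expectation given $(F,W)$. The random matrices that we invert are shown to be invertible with probability tending to one, and we work on that event. Let $X_t$ be the column vector that stacks $F_t$, $F_{t-1}$, $\eta_{t+1}$ and $\eps_{it}$. Finally, let
\[
D=\hat\Sigma-\sigma_\eps^2I_T-F\SL F^\top,
\]
a symmetric matrix with columns $D_1,\dots,D_T$.

\section{Proof of Thm.~\ref{thm:bound}: Error bound}\label{app:bound}

We use two lemmas, proved at the end of this section.

\begin{lemma}[Weighted time averages]\label{lem:lln}
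We have $\EE\|X_t\|^4\le C$, and for all nonrandom real $w_1,\dots,w_T$,
\[
\EE\Big\|\sum_tw_t\big(X_tX_t^\top-\EE[X_tX_t^\top]\big)\Big\|^2\le C\sum_tw_t^2 .
\]
\end{lemma}

\begin{lemma}[A basis of the estimated factor space]\label{lem:basis}
We have $\|D\|=\OP(T/\sqrt N)$ and $\|D_T\|=\OP(\sqrt{T/N})$. With probability tending to one, the column space of $\hat F$ has a basis
\begin{equation}\label{eq:basis}
G=F+DK/T,\qquad\text{where}\quad\|K-F\SF^{-1}\SL^{-1}\|=\OP(\sqrt T/\delta).
\end{equation}
The row errors $u_t=G_t-F_t=K^\top D_t/T$ satisfy
\begin{equation}\label{eq:u}
\|u_T\|^2+\frac1T\sum_t\|u_t\|^2=\OP(N^{-1}).
\end{equation}
\end{lemma}

By Sec.~\ref{sec:method}, we may compute $\hat\Lambda_i$, $\hat A$ and the forecast from $G$ in place of $\hat F$, and we do so from now on. The model can be written as
\[
Y_{it}=\Lambda_i^\top G_t+(\eps_{it}-\Lambda_i^\top u_t),\qquad G_{t+1}=AG_t+(\eta_{t+1}+u_{t+1}-Au_t).
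\]
So the two least squares errors are exactly
\begin{align}
(\hat\Lambda_i-\Lambda_i)^\top&=\Big[\frac1{T_i}\sum_{t}W_{it}(\eps_{it}-\Lambda_i^\top u_t)G_t^\top\Big]\Big[\frac1{T_i}\sum_tW_{it}G_tG_t^\top\Big]^{-1},\label{eq:L}\\
\hat A-A&=\Big[\frac1T\sum_{t<T}(\eta_{t+1}+u_{t+1}-Au_t)G_t^\top\Big]\Big[\frac1T\sum_{t<T}G_tG_t^\top\Big]^{-1}.\label{eq:A}
\end{align}
Substitute $G_t=F_t+u_t$. Every average that contains a $u$ is $\OP(N^{-1/2})$, by \eqref{eq:u} and Cauchy--Schwarz. Every other average is within $\OP(T^{-1/2})$ of its mean, by Lem.~\ref{lem:lln}. Thus in both lines the first bracket is $\OP(\delta^{-1})$ and the second is $\SF+\OP(\delta^{-1})$. It follows that $\hat\Lambda_i-\Lambda_i$ and $\hat A-A$ are $\OP(\delta^{-1})$, as is $u_T$. Now telescope:
\begin{equation}\label{eq:telescope}
\est-\tgt=(\hat\Lambda_i-\Lambda_i)^\top\hat A^hG_T+\sum_{k=0}^{h-1}\Lambda_i^\top A^k(\hat A-A)\hat A^{h-1-k}G_T+\Lambda_i^\top A^hu_T .
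\end{equation}
Choose a norm on $\RR^r$ in which $A$ has operator norm less than $\varrho$. With probability tending to one, the same holds for $\hat A$. Then \eqref{eq:telescope} is bounded by $h\varrho^{h-1}$ times an $\OP(\delta^{-1})$ variable that does not depend on $h$. \pfend

\subsection{Proof of Lem.~\ref{lem:lln}: Weighted time averages}

The norms $\|A^k\|$ decay geometrically, so Minkowski's inequality applied to $F_t=\sum_{k\ge0}A^k\eta_{t-k}$ gives the moment bound. The stationary process $X_t$ is itself an autoregression, $X_t=\mathsf AX_{t-1}+(0,0,\eta_{t+1},\eps_{it})$, with i.i.d.\ centered innovations and $\rho(\mathsf A)=\rho(A)$. Hence $R_t=X_tX_t^\top-\EE[X_tX_t^\top]$ satisfies
\[
\EE[R_t\mid X_s]=\mathsf A^{t-s}R_s(\mathsf A^{t-s})^\top,\qquad t\ge s.
\]
So $|\EE\operatorname{tr}(R_sR_t)|$ decays geometrically in $|t-s|$. Expand the square and use $2|w_sw_t|\le w_s^2+w_t^2$. \pfend

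\subsection{Proof of Lem.~\ref{lem:basis}: A basis of the estimated factor space}

Since $\EE_F[Y_{js}Y_{jt}]=F_s^\top\SL F_t+\sigma_\eps^2\II[s=t]$, we have
\begin{equation}\label{eq:D}
D_{st}=\frac1N\sum_j\pi_{jst}\big(Y_{js}Y_{jt}-\EE_F[Y_{js}Y_{jt}]\big).
\end{equation}
Given $(F,W)$, the summands are independent and centered, and $\EE_FY_{jt}^4\le C(1+\|F_t\|)^4$. Hence $\EE D_{st}^2\le C/N$, which gives both bounds on $D$.

The matrix $S=F\SL F^\top+D=\hat\Sigma-\sigma_\eps^2I_T$ has the same ordered eigenvectors as $\hat\Sigma$. Let $P$ be the orthogonal projection onto the column space of $\hat F$. Weyl's inequality says that adding $D$ moves each ordered eigenvalue by at most $\|D\|_\op$. As $F\SL F^\top$ is positive semidefinite of rank at most $r$, this gives $\|(I-P)S\|_\op\le\|D\|$. Also $F^\top F/T=\SF+\OP(T^{-1/2})$ by Lem.~\ref{lem:lln}. Therefore
\[
\|(I-P)F\|=\big\|(I-P)(S-D)F(F^\top F)^{-1}\SL^{-1}\big\|\le2\|D\|\cdot\OP(T^{-1/2})=\OP(\sqrt{T/N}).
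\]
It follows that $F^\top PF/T=\SF+\OP(\delta^{-1})$. Define
\[
K=PF\,(F^\top PF/T)^{-1}\SL^{-1},\qquad G=SK/T .
\]
The last two estimates give the bound on $K$ in \eqref{eq:basis}, and the identity $\SL F^\top K/T=I_r$ gives $G=F+DK/T$. Since $\|K\|=\OP(\sqrt T)$, the bounds on $D$ yield \eqref{eq:u}. The columns of $G$ lie in the range of $P$, because $S$ commutes with $P$. They form a basis of it with probability tending to one, because $G^\top G/T\pto\SF$ by \eqref{eq:u}. \pfend

\begin{remark}[Patterns that depend on the loadings]\label{rem:dependent}
Thm.~\ref{thm:bound} used the independence of $W$ and $\Lambda$ only to bound $\EE D_{st}^2$. Suppose instead that $(W,\Lambda)$, $\eta$ and $\eps$ are independent, that $|\cQ_{st}|\ge q_0N$, and that $\Theta_{st}=|\cQ_{st}|^{-1}\sum_{j\in\cQ_{st}}\Lambda_j\Lambda_j^\top-\SL$ has unconditional mean square at most $C/N$. Given $(W,\Lambda,F)$, the difference $D_{st}-F_s^\top\Theta_{st}F_t$ is an average of independent centered terms, and its unconditional mean square is at most $C/N$. So the bounds on $D$, and with them the theorem, remain valid.
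\end{remark}

\section{Proof of Thm.~\ref{thm:clt}: Asymptotic normality}\label{app:clt}

We need one more lemma, proved in App.~\ref{app:linear}. Put
\[
M_t=\frac1N\sum_ja_{jt}Z_j,\qquad n_t=\frac1N\sum_ja_{jt}\SL^{-1}\Lambda_j\eps_{jt}.
\]
The $Z_j$ are i.i.d.\ and centered, so $\EE\|M_t\|^2\le C/N$.

\begin{lemma}[Linearization of the factor error]\label{lem:linear}
We have $u_T=M_TF_T+n_T+\OP(\delta^{-2})$. For weights $w_t\in[0,1]$ that depend only on $W$,
\[
\frac1T\sum_tw_tu_tX_t^\top=\Big(\frac1T\sum_tw_tM_t\Big)\EE[F_1X_1^\top]+\OP(\delta^{-2}),
\]
where $\EE[F_1X_1^\top]$ has blocks $(\SF,\,A\SF,\,0,\,0)$.
\end{lemma}

We also use the martingale central limit theorem \citep[Cor.~3.1 and the remarks after it]{hh}. It states that the row sums of a square-integrable martingale difference array $(d_k,\mathcal F_k)$ converge in law to $\mathcal N(0,1)$ if
\begin{equation}\label{eq:mclt}
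\sum_k\EE[d_k^2\mid\mathcal F_{k-1}]\pto1\quad\text{and}\quad\sum_k\EE\big[d_k^2\,\II[d_k^2>\epsilon]\mid\mathcal F_{k-1}\big]\pto0\ \text{ for all }\epsilon>0 .
\end{equation}

\paragraph{Step 1: The leading term.} For $x\in\RR^N$ write $M(x)=N^{-1}\sum_jx_jZ_j$. Then $M_T=M(a)$, $T^{-1}\sum_tM_t=M(b)$ and $T_i^{-1}\sum_tW_{it}M_t=M(c)$.

Return to \eqref{eq:L} and \eqref{eq:A}. Replacing the second brackets by $\SF$ costs $\OP(\delta^{-2})$. In the first brackets, the terms quadratic in $u$ are $\OP(N^{-1})$ by \eqref{eq:u}, and Lem.~\ref{lem:linear} evaluates the terms linear in $u$. Adding an endpoint to a time average costs $\OP(T^{-1})$. Thus
\begin{align}
(\hat\Lambda_i-\Lambda_i)^\top&=\frac1{T_i}\sum_{t\le T}W_{it}\eps_{it}F_t^\top\SF^{-1}-\Lambda_i^\top M(c)+\OP(\delta^{-2}),\label{eq:Lexp}\\
\hat A-A&=\frac1T\sum_{t\le T}\eta_{t+1}F_t^\top\SF^{-1}+M(b)A-AM(b)+\OP(\delta^{-2}).\label{eq:Aexp}
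\end{align}
Insert these and the expansion of $u_T$ into \eqref{eq:telescope}. The remaining factors $\hat A$ and $G_T$ can be replaced by $A$ and $F_T$, at a cost of $\OP(\delta^{-2})$. The commutator telescopes:
\[
\sum_{k=0}^{h-1}A^k\big(M(b)A-AM(b)\big)A^{h-1-k}=M(b)A^h-A^hM(b).
\]
We obtain
\begin{equation}\label{eq:expansion}
\est-\tgt=L(F_T)+\OP(\delta^{-2}),\qquad L(f)=\sum_{j\le N}x_j(f)+\sum_{t\le T}y_t(f),
\end{equation}
where, writing $B(f)$ for $B$ with $f$ in place of $F_T$,
\begin{align*}
x_j(f)&=\frac1N\Lambda_i^\top\Big[(a_j-b_j)A^hZ_jf+(b_j-c_j)Z_jA^hf+a_jA^h\SL^{-1}\Lambda_j\eps_{jT}\Big],\\
y_t(f)&=\Big[\frac{W_{it}}{T_i}\,\eps_{it}(A^hf)^\top+\frac1T\,\eta_{t+1}^\top B(f)\Big]\SF^{-1}F_t .
\end{align*}

\paragraph{Step 2: Separating the coefficients from the sums.} Let $\nu(f)$ be $\sigma_{i,T,h}/\delta$ with $f$ in place of $F_T$. The function $L$ is affine, and $\nu^2$ is a nonnegative constant plus a positive semidefinite quadratic form. Their coefficients are $\OP(1)$, so $L$ and $\nu$ have Lipschitz constants $\OP(1)$. Take
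\[
m=\lfloor\sqrt T\rfloor,\qquad f=\sum_{k=0}^{m-1}A^k\eta_{T-k}.
\]
Then $F_T-f=A^mF_{T-m}=\OP(T^{-1})$. By hypothesis $\delta^2\nu(F_T)\pto\infty$. Hence $\nu(f)/\nu(F_T)\pto1$, and by \eqref{eq:expansion} it suffices to prove $L(f)/\nu(f)\dto\mathcal N(0,1)$.

We now omit the argument $f$. On the event that $q=0$ or $\nu=0$, whose probability tends to zero, we set all normalized summands to zero. By \eqref{eq:variance}, $\|A^hf\|\le C\nu\sqrt{T_i}$ and $\|B(f)\|\le C\nu\sqrt T$. Therefore
\begin{equation}\label{eq:y}
y_t/\nu=T^{-1/2}\big(W_{it}\eps_{it}\,g^\top+\eta_{t+1}^\top\Gamma\big)F_t,
\end{equation}
where $g$ and $\Gamma$ are $\OP(1)$ functions of $(W,\Lambda_i,f)$ that do not depend on $t$. By Lem.~\ref{lem:lln}, the terms \eqref{eq:y} with $t\ge T-m$ sum to $\OP(\sqrt{m/T})=\oP(1)$. Also $x_i/\nu=\OP(1)/(N\nu)=\oP(1)$. We discard these terms.

\paragraph{Step 3: One martingale.} Start from $\mathcal F_0=\sigma(W,\Lambda_i,f,F_1)$. Reveal the pairs $(\Lambda_j,\eps_{jT})$ for $j\ne i$ one at a time, and then the pairs $(\eps_{it},\eta_{t+1})$ for $t=1,\dots,T-m-1$. Each pair is independent of all that precedes it, since $f$ involves only $\eta_{T-m+1},\dots,\eta_T$. In this order, the remaining terms $x_j/\nu$ and $y_t/\nu$ have the form $d_k=\ell_k^\top\zeta_k$. Here $\ell_k$ is $\mathcal F_{k-1}$-measurable, and $\zeta_k$ is either $(\operatorname{vec}Z_j,\Lambda_j\eps_{jT})$ or $(\eps_{it},\eta_{t+1})$. So $\zeta_k$ has one of two fixed centered laws with finite variance, and its two blocks are uncorrelated.

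Let $v_k=\EE[d_k^2\mid\mathcal F_{k-1}]$. By the definition of $\nu$, it is at most $1$ for an $x$-term and at most a fixed multiple of $\|F_t\|^2$ for a $y$-term. The array is therefore square-integrable. With $\mu,\kappa_2,\kappa_3$ evaluated at $f$,
\[
\sum_{x\text{-terms}}v_k=\frac{\omega_1\kappa_1+\mu}{N\nu^2}-\frac{\OP(1)}{(N\nu)^2},\qquad\sum_{y\text{-terms}}v_k=\frac1{\nu^2}\Big(\frac{\kappa_2}{T_i}+\frac{\kappa_3}{T}\Big)+\oP(1).
\]
The subtracted term in the first sum accounts for $j=i$. For the second sum, use \eqref{eq:y} and replace $F_tF_t^\top$ by $\SF$ through Lem.~\ref{lem:lln}. Thus $\sum_kv_k\pto1$. The fourth moment bound gives $\max_{t\le T}\|F_t\|^2=\OP(\sqrt T)$, so
\[
\max_kv_k\le\OP(1)\big((N\nu)^{-2}+T^{-1/2}\big)\pto0 .
\]

Finally, let $\Omega_k^+$ be the pseudoinverse of the covariance of $\zeta_k$, and put $\chi_k=\zeta_k^\top\Omega_k^+\zeta_k$. Cauchy--Schwarz gives $d_k^2\le v_k\chi_k$ almost surely. The $\chi_k$ have only two laws, both integrable, so $\psi(z)=\max_k\EE[\chi_k\II[\chi_k>z]]$ tends to zero as $z\to\infty$. The second sum in \eqref{eq:mclt} is at most $\psi(\epsilon/\max_kv_k)\sum_kv_k\pto0$. Both conditions in \eqref{eq:mclt} hold, and the theorem follows. \pfend

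\subsection{Proof of Lem.~\ref{lem:linear}: Linearization of the factor error}\label{app:linear}

Call an array of vectors $z_t$ \emph{negligible} if $\|z_T\|+T^{-1}\sum_t\|z_t\|\|X_t\|=\OP(\delta^{-2})$. We first show that $u_t-M_tF_t-n_t$ is negligible.

The difference $u_t-\SL^{-1}\SF^{-1}F^\top D_t/T$ has norm at most $\|K-F\SF^{-1}\SL^{-1}\|\,\|D_t\|/T$. It is negligible by Lem.~\ref{lem:basis} and Cauchy--Schwarz. To evaluate $F^\top D_t/T$, write
\[
\frac1T\sum_s\pi_{jst}F_sY_{js}=a_{jt}\SF\Lambda_j+\gamma_{jt},\qquad\gamma_{jt}=\Delta_{jt}\Lambda_j+\frac1T\sum_s\pi_{jst}F_s\eps_{js},
\]
where $\Delta_{jt}=T^{-1}\sum_s\pi_{jst}(F_sF_s^\top-\SF)$. Multiply by $Y_{jt}$, subtract the $\EE_F$-mean and average over $j$. By \eqref{eq:D},
\[
F^\top D_t/T=\SF\SL(M_tF_t+n_t)+e_t,\qquad e_t=\frac1N\sum_j\big(\gamma_{jt}Y_{jt}-\EE_F[\gamma_{jt}Y_{jt}]\big).
\]
The summands of $e_t$ are independent given $(F,W)$. Expanding the fourth power shows that $\EE(\sum_s\alpha_s\eps_{js})^4\le C(\sum_s\alpha_s^2)^2$ for constants $\alpha_s$. Therefore
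\[
\EE_F\|e_t\|^2\le\frac1{N^2}\sum_j\big(\EE_F\|\gamma_{jt}\|^4\;\EE_FY_{jt}^4\big)^{1/2}\le\frac{C(1+\|F_t\|)^2}{N^2}\sum_j\Big(\|\Delta_{jt}\|^2+\frac{\|F\|^2}{T^2}\Big).
\]
Each term of the last sum has mean at most $C/T$, by Lem.~\ref{lem:lln}. So $\EE[\|e_t\|^2/(1+\|F_t\|)^2]\le C/(NT)$. As $\|F_t\|\le\|X_t\|$ and $\EE\|X_t\|^4\le C$, Cauchy--Schwarz gives
\[
\EE\big[\|e_t\|(1+\|X_t\|)\big]\le C(NT)^{-1/2}\le C\delta^{-2}.
\]
Thus $e_t$ is negligible, and so is $u_t-M_tF_t-n_t$. This proves the first claim.

For the second claim it remains to bound
\[
\frac1T\sum_tw_tM_t\big(F_tX_t^\top-\EE[F_tX_t^\top]\big)\qquad\text{and}\qquad\frac1{NT}\sum_{j,t}w_ta_{jt}\eps_{jt}\SL^{-1}\Lambda_jX_t^\top .
\]
The $M_t$ are independent of the process $X$. Applying Lem.~\ref{lem:lln} entrywise, given $\Lambda$, shows that the first expression has mean square at most $CT^{-2}\sum_t\EE\|M_t\|^2\le C/(NT)$. In the second, the terms with $j\ne i$ are orthogonal, so they contribute a mean square of at most $C/(NT)$. The terms with $j=i$ contribute an expected norm of at most $C/N$. Both expressions are $\OP(\delta^{-2})$. \pfend

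\section{Proof of Cor.~\ref{cor:examples}: Random missingness and staggered adoption}\label{app:examples}

Draw $j\in[N]$ and $s,t\in[T]$ uniformly and independently. Then, in probability,
\[
\frac{|\cQ_{st}|}{N},\ \ \frac{|\cQ_{sT}|}{N},\ \ \frac1T\sum_{t'}W_{it'}W_{jt'}\ \to\ p^2,\qquad\frac{T_i}{T},\ \ \frac1T\sum_{t'}W_{jt'},\ \ \frac1N\sum_{j'}W_{j'T}\ \to\ p .
\]
For Bernoulli entries this is Chebyshev's inequality. For staggered adoption, each quantity is at most one and its mean tends to one. All weights are at most $1/q=\OP(1)$, so bounded convergence gives
\[
\frac1N\sum_j\Big[(a_j-W_{jT}/p)^2+(b_j-1)^2+(c_j-1)^2\Big]\pto0 .
\]
Hence $\omega_1\pto1/p$, and both $\mu$ and $\mu^\circ$ equal $(1/p-1)\EE_Z[U^2]+\oP(1)$. Substitute in \eqref{eq:variance}. \pfend

\section{Proof of Prop.~\ref{prop:counter}: The repairs are needed}\label{app:counter}

Take $r=1$, $A\in(0,1)$, Gaussian $\eta$ and $\eps$ with $\SF=1$, and $N=T$ even.

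\paragraph{(a)} Let the loadings be standard normal, and observe every entry outside row $i$. The sign of $\Lambda_i$ is independent of the data, of $|\Lambda_i|$ and of $F_T$. So any estimator errs by at least $|\tgt|$ with probability at least $1/2$. The law of $|\tgt|$ is fixed and has no atom at zero.

\paragraph{(b)} Let $\Lambda_j$ be symmetric, with $\Lambda_j^2$ equal to $2$ or $20$ with equal probability. Observe all units up to time $T/2$, and afterwards only those with $\Lambda_j^2=20$. If there are fewer than $N/4$ such units, observe everything instead. This event has vanishing probability, and the rule ensures $|\cQ_{st}|\ge N/4$.

Let $\tilde F$ be the $T\times2$ matrix with rows $F_t\,(\II[t\le T/2],\II[t>T/2])$. The variance bound of Rem.~\ref{rem:dependent} gives
\[
\hat\Sigma-\sigma_\eps^2I_T=\tilde FJ\tilde F^\top+\tilde D,\qquad J=\begin{pmatrix}11&20\\20&20\end{pmatrix},\qquad\|\tilde D\|=\oP(T),\quad\|\tilde D_T\|=\oP(\sqrt T).
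\]
The eigenvalues of $J$ are $36$ and $-5$, with leading eigenvector $(4,5)^\top$, and $\tilde F^\top\tilde F/T\pto I_2/2$. So the top eigenvalue of $\tilde FJ\tilde F^\top/T$ and its gap to the next both tend to $18$. A perturbation of norm $\oP(1)$ then changes the leading unit eigenvector by $\oP(1)$, up to sign \citep{dk}. Hence a multiple $G$ of $\hat F$ satisfies $\|G-\tilde F(4,5)^\top\|=\oP(\sqrt T)$, and the last row of the eigenvector equation gives $G_T=5F_T+\oP(1)$.

In this basis $\hat A\pto A$. On the event $\Lambda_i^2=2$, which has probability $1/2$, we also have $\hat\Lambda_i=\Lambda_i/4+\oP(1)$. On that event $\est=\frac54\tgt+\oP(1)$.

\paragraph{(c)} Let the loadings be standard normal. Observe even-numbered units throughout and odd-numbered units up to time $T/2$, and let $i$ be odd. Then $\pi_{jst}=1+(-1)^j\,\II[\max\{s,t\}>T/2]$, so
\[
a_j=1+(-1)^j,\qquad b_j=1+\tfrac34(-1)^j,\qquad c_j=1+\tfrac12(-1)^j .
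\]
The limits required by DDB exist, with $(\omega_1,\omega_2,\omega_3)=(2,\frac74,\frac{25}{16})$ and $\Sigma_{F,i}=\frac12$. Here $U=V=\tgt Z$ and $\EE Z^2=2$, so
\[
\mu=\tfrac12\,\tgt^2,\qquad\mu^\circ=\tfrac18\,\tgt^2 .
\]
All other terms of the two variances agree. The statistic of DDB is therefore the statistic of Thm.~\ref{thm:clt} multiplied by a variable that exceeds one almost surely and whose law does not depend on $T$. By Thm.~\ref{thm:clt}, Rem.~\ref{rem:nondeg} and tightness of the pair, each of its subsequential limits has second moment greater than one. \pfend

\end{document}
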